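# Blind Regression at Every Order: Tensor Completion and the Isoperimetry of the Latent Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In blind regression, each index of an array carries a hidden feature, and each entry is an unknown function of the features of its indices. We work in the setting of Song's thesis: features are IID on a compact metric space, ratings are bounded, and the function is $L$-Lipschitz for the maximum metric. For a tensor of order $t$ and side $n$, existing general-purpose polynomial-time methods need about $n^{t/2}$ observations or more.

We show that, for any prescribed accuracy, the exponent need not depend on the order, provided the latent distribution has connected support. For features uniform on a cube with the sup-norm, a spectral estimator reaches a small root mean squared error $\epsilon$ from $n^{L/(\sqrt8\,\epsilon)+O(1)}$ random observations, whatever the order and the latent dimension. For $L\le1$, this exponent is optimal up to an additive constant under the noisy XOR hypothesis. Without a limit on computation, the worst-case sample complexity on cubes is $n\,e^{\Theta(1/\epsilon)}$, for $L=1$ and large $n$.

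The main tool is an exact formula, valid on every compact latent space, for how large the high-order interactions of a Lipschitz function can be. It involves only an isoperimetric constant of the space. Lower bounds for low-degree estimators indicate that this constant governs efficient completion on general spaces, and that connectedness is necessary.

# Chapter 1. Introduction

## 1.1 Background

A rating may depend on a user, an item, a time, a place, and many other entities. The data then form a tensor, of which only a tiny fraction is observed. Blind regression [19, 15] models each entry as a Lipschitz function of latent features, one for each entity involved. The learner sees identifiers and ratings, but no features.

The guarantees in [19] have two costs. An order-$t$ tensor is flattened to a matrix, and $n^{2t/3+\delta}$ observations are required. Also, close neighbors must exist, so features on a $q$-dimensional cube are covered only when $q=o(\log n)$. The thesis closes by asking for a method that uses the higher-order structure, and for the resulting trade-off between sample size and accuracy.

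We answer this question. The key is an assumption already made in [19]: the function is Lipschitz for the *maximum* of the distances in the different modes. All modes therefore share one budget of variation. On a connected latent space, this budget cannot pay for strong interactions among many modes.

## 1.2 Related Work

**Nonparametric matrix estimation:** Nearest neighbor methods are analyzed in [19, 15], and singular value thresholding in [6, 21]. Their rates for Lipschitz models come from covering the latent space by small balls, and become vacuous when the latent dimension is much larger than $\log n$.

**Tensor completion:** For low-rank tensors, the standard polynomial-time guarantees need about $n^{t/2}$ observations [3, 16]. Barak and Moitra [3] connected this barrier to random XOR formulas. Nearly linear sample sizes are known for estimators with no efficient implementation [12], or with side information [22]. Foucart and Shao [10] study tensors that are assumed to have approximately few ANOVA terms. Here such a structure is derived from the Lipschitz condition, with no assumption on rank.

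**Lipschitz functions on product spaces:** Austin [2] proved that Lipschitz functions for the maximum metric, on powers of a compact, connected and locally connected space, are close to functions of boundedly many coordinates. This is the closest earlier structural result; see also [5]. It is an analogue of Friedgut's theorem [11], whose argument we use in Lemma 2. The link between enlargement in the maximum metric and sums of influences, which underlies Lemma 1, appears in [4, 13]. The usual Poincaré argument bounds the squared norm of the interactions of order above $k$ by $O(1/k)$. We obtain $O(1/k^2)$ with the best constant, which to our knowledge is new.

**Computational lower bounds:** We use the noisy XOR hypothesis [8, 1, 9] and the cumulant bound of Schramm and Wein [18]. The principle that the lowest nonvanishing interaction order $k$ produces a barrier at $n^{k/2}$ is due to Feldman, Perkins and Vempala [9].

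## 1.3 Our Contribution

Let $\kappa$ be the isoperimetric constant of the latent space, defined in (2.2). Let $f_S$ be the part of $f$ due to the joint action of the modes in $S$. Theorem 1 states that

$$\sup_{t,\,f}\ \sum_S |S|(|S|-1)\,\|f_S\|^2=2\kappa^2L^2,$$

where the supremum is over all orders and all $L$-Lipschitz functions.

Theorem 2 turns this into an algorithm. For an integer $a$ and $N\gg n^a\log(nt)$ observations, its mean squared error is at most $\kappa^2L^2/(a(2a+1))+o(1)$, uniformly in the order. On uniform cubes the bound is $L^2/(4a(2a+1))+o(1)$, uniformly in the latent dimension as well. For matrices with such features, the estimator is consistent once $N\gg n\log n$, with no restriction on $q$.

Theorem 3 gives lower bounds for $L\le 1$. On cubes, under the noisy XOR hypothesis, they place the optimal polynomial-time sample exponent within $2$ of $L/(\sqrt8\,\epsilon)$. On general spaces they hold for low-degree estimators, and for large $a$ they match Theorem 2 up to an absolute factor.

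Theorem 4 removes the limit on computation. On cubes with $L=1$, the worst-case minimax error is of order $1/\log^2(N/n)$ when $2\le N/n\le e^{\sqrt{\log n}}$. Thus halving $\epsilon$ roughly squares the number of ratings per index that information theory requires, while under the XOR hypothesis it roughly doubles the exponent of $n$ that an efficient method requires.

## 1.4 Organization

Chapter 2 gives the model and the algorithm. Chapter 3 states the theorems and proves them from the lemmas of Chapter 4. Chapter 5 lists remaining questions.

# Chapter 2. Blind Regression for Tensors

## 2.1 Model and Notation

**Assumptions.** Let $n,t\ge2$.

1. $(\mathcal X,d)$ is a compact metric space with a Borel probability measure $\mu$. We replace $\mathcal X$ by the support of $\mu$. The features $x_r(i)$, for $r\in[t]$ and $i\in[n]$, are IID with law $\mu$.
2. The function $f:\mathcal X^t\to[-1,1]$ satisfies $|f(x)-f(x')|\le L\max_r d(x_r,x_r')$. The true tensor is $R(i_1,\dots,i_t)=f(x_1(i_1),\dots,x_t(i_t))$.
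3. Given the features, the observations $(I_\ell,Y_\ell)$, $\ell\in[N]$, are IID. The position $I_\ell$ is uniform on $[n]^t$, the rating $Y_\ell$ lies in $[-1,1]$, and $\mathbb E[Y_\ell\mid I_\ell]=R(I_\ell)$.

Unlike [19], we sample positions with replacement and let the law of the noise vary between entries. On a product space, "Lipschitz" always refers to the maximum metric. The *cube model* has $\mathcal X=[0,1]^q$ with the sup-norm and the uniform measure, as in Example 1 of [19].

**Performance metric.** With $I_0$ a fresh uniform position,
$$\mathrm{MSE}=\mathbb E\big(\hat R(I_0)-R(I_0)\big)^2.$$
The expectation includes the features. We write $\|\cdot\|$ for the $L^2$ norm under the relevant probability measure, and $C,c$ for positive absolute constants.

**Interactions.** Let $E_r$ integrate out coordinate $r$, and let $Q_r=\mathrm{Id}-E_r$. The ANOVA decomposition [7] is the orthogonal sum
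$$f=\sum_{S\subseteq[t]}f_S,\qquad f_S=\prod_{r\in S}Q_r\prod_{r\notin S}E_r\,f.$$
Let $\Delta_rf$ be the change in $f$ when $x_r$ is replaced by an independent copy $x_r'$. For $r\ne s$ we have $\mathbb E(\Delta_r\Delta_sf)^2=4\|Q_rQ_sf\|^2$, so

$$\mathcal I(f):=\sum_S|S|(|S|-1)\|f_S\|^2=\frac14\sum_{r\neq s}\mathbb E(\Delta_r\Delta_sf)^2.\tag{2.1}$$

**Isoperimetric constant.** Write $A^\delta=\{x:d(x,A)<\delta\}$ and set

$$\kappa_\delta=\sup_{0<\mu(A)<1}\frac{2\delta\,\mu(A)(1-\mu(A))}{\mu(A^\delta\setminus A)},\qquad \kappa=\liminf_{\delta\to0}\kappa_\delta.\tag{2.2}$$

The supremum is over Borel sets, and an empty supremum is zero. This is a reciprocal Cheeger constant. It is large when the population splits into two groups with few members in between.

**Example 1 (connected graphs).** Let $\mathcal X$ be a finite connected metric graph, and let $\mu$ have density at least $c_0$ with respect to length. If $A^\delta=\mathcal X$, the ratio in (2.2) is at most $2\delta$. Otherwise, a shortest path from the closure of $A$ to the complement of $A^\delta$ contains an arc of length $\delta$ in $A^\delta\setminus A$. Hence $\kappa\le1/(2c_0)$. A uniform interval of length $\ell$ has $\kappa=\ell/2$, with equality attained by its left half.

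**Example 2 (separated clusters).** If $\mathcal X$ is disconnected, some nontrivial $A$ has $A^\delta=A$ for small $\delta$. Then $\kappa=\infty$.

## 2.2 Description of the Algorithm

The only parameter is an integer $a\ge1$. Put
$$\Lambda=\frac{N}{n^a\log(nt)},\qquad \tau=\Lambda^{-1/4}.$$
For a position $I$ and a set $U$ of modes, let $v_U(I)=\bigotimes_{r\in U}(e_{I_r}-\mathbf 1/n)$, with $v_\emptyset=1$.

1. Split each $S\subseteq[t]$ with $|S|\le2a$ into sets $S'$ and $S''$ of size at most $a$. Form the matrix
$$Z_S=\frac{n^{|S|/2}}{N}\sum_{\ell=1}^NY_\ell\,v_{S'}(I_\ell)\,v_{S''}(I_\ell)^{\top}.$$
2. Replace each singular value $\sigma$ of $Z_S$ by $(\sigma-\tau)_+$, obtaining $\hat Z_S$.
3. At position $i$, output $\sum_S n^{|S|/2}\hat Z_S(i_{S'},i_{S''})$, clipped to $[-1,1]$.

There are at most $(t+1)^{2a}$ matrices, each with at most $n^a$ rows and columns. For fixed $a$, the running time is polynomial in $n$, $t$ and $N$. The algorithm does not use $\mathcal X$, $\mu$ or $L$.

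## 2.3 Some Intuition

The basic estimate in [19] predicts $R(u,i)$ by $R(u,j)+R(v,i)-R(v,j)$. Its error is a mixed second difference, which is made small by choosing $v$ close to $u$ or $j$ close to $i$.

A tensor has one such estimate for every pair of modes. By (2.1) and Theorem 1, their mean squared errors sum to at most $4\kappa^2L^2$, even when the pivots are chosen at random. An interaction among $k$ modes contributes to $\binom k2$ of these errors, so it must be small when $k$ is large. The algorithm discards these interactions and estimates the others from marginal tables, which are observed much more densely than the tensor.

# Chapter 3. Main Theorems

We will often use the function
$$F(u_1,\dots,u_k)=\Big(\prod_r\operatorname{sign}u_r\Big)\min_r|u_r|.$$
It is continuous on $\mathbb R^k$ and piecewise equal to plus or minus one coordinate, so it is $1$-Lipschitz. If the $u_r$ are independent and uniform on $[-\frac12,\frac12]$, then

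$$\mathbb EF^2=\frac1{2(k+1)(k+2)}.\tag{3.1}$$

## 3.1 The Size of High-Order Interactions

**Theorem 1.** *For every space satisfying Assumption 1 and every $L>0$, the supremum of $\mathcal I(f)$ over all $t$ and all $L$-Lipschitz $f:\mathcal X^t\to\mathbb R$ equals $2\kappa^2L^2$. In particular,*

$$\sum_{|S|>2a}\|f_S\|^2\le\frac{\kappa^2L^2}{a(2a+1)}.\tag{3.2}$$

### 3.1.1 Proof of Theorem 1

*Upper bound.* Assume $\kappa<\infty$. Fix $r$, $x_r$ and $x_r'$. Then $\Delta_rf$ is a $2L$-Lipschitz function of the other coordinates. Apply the second inequality of Lemma 1 to it and average over $x_r,x_r'$:
$$\sum_{s\ne r}\mathbb E(\Delta_s\Delta_rf)^2\le8\kappa L\,\mathbb E|\Delta_rf|.$$
By the first inequality of Lemma 1, the sum over $r$ is at most $8\kappa^2L^2$. Now use (2.1).

*Lower bound.* Take $L=1$ and $0<\kappa'<\kappa$. For every small $\delta$ there is a set $A$ such that $p=\mu(A)\in(0,1)$ and $h=\mu(A^\delta\setminus A)$ satisfy

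$$\kappa'h\le2\delta p(1-p).\tag{3.3}$$

Let $b=\delta^2$ and $\theta\in[b,\delta-b]$. Put $u_r=d(x_r,A)-\theta$, and let $f_\theta$ be $F(u_1,\dots,u_t)$ clipped to $[-b,b]$. This function is $1$-Lipschitz.

Suppose that, for both $r=1$ and $r=2$, one of $x_r,x_r'$ lies in $A$ and the other lies outside $A^\delta$. This has probability $4p^2(1-p-h)^2$. On this event $|\Delta_1\Delta_2f_\theta|=4W$, where $W=\min(b,|u_3|,\dots,|u_t|)$. Therefore
$$\mathcal I(f_\theta)\ge16\,t(t-1)\,p^2(1-p-h)^2\,\mathbb EW^2.$$

Choose $\theta$ uniformly. For $z<b$, the average of $\mu\{x:|d(x,A)-\theta|\le z\}$ is at most $\lambda z$, where $\lambda=2h/(\delta-2b)$. By Jensen's inequality,
$$\mathbb E_\theta\mathbb EW^2\ge\int_0^b2z\,(1-\lambda z)_+^{t-2}\,dz.$$
Multiplied by $t(t-1)$, the integral tends to $2/\lambda^2$ as $t\to\infty$, or to infinity if $h=0$. Using (3.3),
$$\sup_{t,f}\mathcal I(f)\ge\frac{8p^2(1-p-h)^2(\delta-2b)^2}{h^2}\ge2\kappa'^2\Big(1-\frac{2\delta}{\kappa'}\Big)^2(1-2\delta)^2.$$
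Let $\delta\to0$ and then $\kappa'\to\kappa$. $\square$

## 3.2 Completion at Every Order

**Theorem 2.** *Under Assumptions 1–3, the algorithm of Section 2.2 satisfies the following.*

*(a) In the cube model, for all $n,t,q$ and all $\Lambda\ge\Lambda_0(a)$,*
$$\mathrm{MSE}\le\frac{L^2}{4a(2a+1)}\,\mathbb I(t>2a)+\frac{C(1+L^2)}{\log\Lambda}.$$

*(b) Fix $a$, $L$ and a latent space with $\kappa<\infty$. As $\Lambda\to\infty$, uniformly in $n,t,f$ and the noise,*
$$\mathrm{MSE}\le\frac{\kappa^2L^2}{a(2a+1)}+o(1).$$

*(c) Suppose $\mathcal X$ is connected and $\epsilon>0$. There are $a$ and $\Lambda_0$, depending only on $(\mathcal X,d,\mu)$, $L$ and $\epsilon$, such that $\mathrm{MSE}\le\epsilon^2$ for all $n,t,f$ whenever $\Lambda\ge\Lambda_0$.*

Since the algorithm never sees features, part (a) also covers the image of a uniform cube under an $L_0$-Lipschitz map, with $LL_0$ in place of $L$.

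### 3.2.1 Proof of Theorem 2

Let $\mathcal G(a,K)$ consist of the finite sums
$$g(x)=\sum_jc_j\prod_{r\in S_j}\psi_{j,r}(x_r),\qquad |S_j|\le2a,\quad\|\psi_{j,r}\|\le1,\quad\sum_j|c_j|\le K.$$
Lemma 4 shows that, for $\Lambda\ge(24a)^2$ and every $g\in\mathcal G(a,K)$,

$$\mathrm{MSE}\le\|f-g\|^2+2^{a+2}K\Lambda^{-1/4}+8\cdot2^{-\sqrt\Lambda/8}.\tag{3.4}$$

It remains to find a good $g$ with $K$ independent of the order.

*(a)* Regard $f$ as a function of $qt$ scalar coordinates. Lemma 3 gives a projection of $f$ onto at most $e^{10k^2}$ Haar products, with squared error at most $4L^2/k^2$. Delete the products that involve more than $2a$ modes. The result $g$ lies in $\mathcal G(a,e^{5k^2})$ by Cauchy–Schwarz.

Nothing is deleted if $t\le2a$. Otherwise every deleted product involves more than $2a$ scalar coordinates. By (3.2) for the interval, where $\kappa=1/2$, their total squared norm is at most $L^2/(4a(2a+1))$. Take $k=\lfloor\sqrt{(\log\Lambda)/40}\rfloor$, so that $K\le\Lambda^{1/8}$, and apply (3.4).

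*(b)* Fix $\eta>0$ and a maximal $\eta$-separated subset of $\mathcal X$. Its finitely many Voronoi cells have diameter at most $2\eta$. Each contains a ball, so the smallest cell measure $\pi$ is positive.

Choose an orthonormal basis, containing $1$, of the functions that are constant on cells. The squares of the basis functions sum to at most $1/\pi$ at every point. Projecting $f$ onto products of these functions changes it by at most $2L\eta$.

Apply Lemma 2 with unit costs, $\rho=\sqrt\pi/2$, $k=2a$, $B=2$ and $V=\kappa L$; the last value comes from Lemma 1. It gives a set of $J$ modes such that the products with at most $2a$ nonconstant factors that involve a mode outside this set carry total weight at most $\eta^2$. Here $J$ does not depend on $t$ or $f$.

Let $g$ be the projection onto the products with at most $2a$ nonconstant factors, all in this set. Then $g\in\mathcal G(a,K)$ with $K$ independent of $t$ and $f$. By (3.2),

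$$\|f-g\|^2\le\frac{\kappa^2L^2}{a(2a+1)}+(4L^2+1)\eta^2.\tag{3.5}$$

Use (3.4), let $\Lambda\to\infty$, and then let $\eta\to0$.

*(c)* Take a separated set and cells as above, with $2L\eta\le\epsilon/4$. If there is one cell, $f$ is within $L\eta$ of a constant and (3.4) finishes the proof.

Otherwise, join any two centers at distance at most $2\eta$ by an edge of length $2\eta$. The open $\eta$-balls around the centers cover the connected space $\mathcal X$, so the resulting metric graph $\mathcal X'$ is connected. Spread the mass of each cell uniformly over the half-edges at its center. By Example 1, $\kappa(\mathcal X')<\infty$.

On the centers, the graph metric dominates $d$. The restriction of $f$ to tuples of centers therefore extends, by McShane's theorem and clipping, to an $L$-Lipschitz function $f':(\mathcal X')^t\to[-1,1]$.

Given $x_r$, independently draw $z_r$ uniformly on the half-edges at the center of its cell. Then $|f(x)-f'(z)|\le2L\eta$. Applying (3.5) on $\mathcal X'$, at a finer scale, gives $a$ and $K$ independent of $t$ and $f$, and $g'\in\mathcal G(a,K)$ with $\|f'-g'\|\le\epsilon/4$. The function $g(x)=\mathbb E[g'(z)\mid x]$ belongs to $\mathcal G(a,K)$ on $\mathcal X^t$, and $\|f-g\|\le\epsilon/2$. Apply (3.4). $\square$

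## 3.3 Computational Lower Bounds

**Noisy XOR hypothesis.** Fix $k\ge3$ and $\beta>0$. Draw independent uniform signs $\sigma_r(i)$, for $r\in[k]$ and $i\in[n]$. Draw $N\le n^{k/2-\beta}$ uniform positions in $[n]^k$. Label each position $i$ by $\prod_r\sigma_r(i_r)$, flipped independently with probability $1/4$. Then every randomized polynomial-time test has advantage $o(1)$ in distinguishing these labels from independent uniform signs.

This is the $k$-partite form of the usual assumption. It follows from the usual form on $kn$ variables by keeping the equations with one variable in each block.

An estimator has *degree $D$* if its prediction is a polynomial of degree at most $D$ in $Y_1,\dots,Y_N$. Its coefficients may depend arbitrarily on the model and on $I_0,\dots,I_N$.

**Theorem 3.** *Fix $0<L\le1$, $k\ge3$ and $\beta>0$. Let $1\le N\le n^{k/2-\beta}$ and $D\le n^{\beta/(k+4)}$, and let the ratings take values $\pm1$. In each case below, there are an order $t$ and an $L$-Lipschitz $f$, both independent of $n$, such that every estimator of degree $D$ obeys the stated bound as $n\to\infty$.*

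*(a) In the cube model with $q=1$ and $t=k$,*
$$\mathrm{MSE}\ge\frac{L^2}{2(k+1)(k+2)}-o(1).$$
*Under the noisy XOR hypothesis, this also holds for every polynomial-time estimator.*

*(b) On any latent space, if $0<\kappa'<\kappa$ and $k$ is large enough in terms of the space and $\kappa'$,*
$$\mathrm{MSE}\ge\frac{\kappa'^2L^2}{512\,k^2}-o(1).$$

*(c) If $\mathcal X$ is disconnected, then $\mathrm{MSE}\ge c_{\mathcal X}L^2-o(1)$, where $c_{\mathcal X}>0$ does not depend on $k$.*

With $k=2a+1$, these bounds apply to the sample sizes $N=n^{a+o(1)}$ of Theorem 2.

Let $\alpha(\epsilon)$ be the infimum of the exponents $b$ with the following property: for every fixed $t$ and $q$, some polynomial-time estimator using $\lceil n^b\rceil$ observations has worst-case MSE at most $\epsilon^2+o(1)$ in the cube model.

**Corollary.** *Let $0<L\le1$ and $0<\epsilon<L/\sqrt{40}$. Then $\alpha(\epsilon)<L/(\sqrt8\,\epsilon)+1$. Under the noisy XOR hypothesis,*
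$$\Big|\alpha(\epsilon)-\frac L{\sqrt8\,\epsilon}\Big|<2.$$

*Proof.* Put $\epsilon_a^2=L^2/(4a(2a+1))$, and choose $a\ge2$ with $\epsilon_{a+1}\le\epsilon<\epsilon_a$. Then $a<L/(\sqrt8\,\epsilon)<a+5/4$. Theorem 2(a) gives $\alpha(\epsilon)\le a+1$. With $k=2a-1$, the bound in Theorem 3(a) is exactly $\epsilon_a^2$, so $\alpha(\epsilon)\ge a-1/2$. $\square$

### 3.3.1 Proof of Theorem 3

By Lemma 5, the claims about degree $D$ follow once we find an $f$ with $|f|\le1/2$, with $f_S=0$ for $|S|<k$, and with $\|f\|^2$ at least the stated value.

*(a)* Take $f(x)=L\,F(x_1-\frac12,\dots,x_k-\frac12)$. It changes sign when any one coordinate is reflected, so $f_S=0$ for $|S|<k$. Its norm is given by (3.1).

For the reduction, start from an XOR instance. Draw independent magnitudes $m_r(i)$ uniformly from $[0,\frac12]$. At a sampled position $i$, keep the label with probability $2L\min_rm_r(i_r)$, and otherwise replace it by a uniform sign. Planted labels become exactly the observations of our model, with features $x_r(i)=\frac12+\sigma_r(i)m_r(i)$. Uniform labels remain independent uniform signs.

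Suppose an efficient estimator has $\mathrm{MSE}\le\|f\|^2-\gamma$ for infinitely many $n$, where $\gamma>0$. Clip its output to $[-1,1]$. Expanding the square gives $\mathbb E[\hat R(I_0)R(I_0)]\ge\gamma/2$.

Take one further transformed observation $(I_0,Y_0)$, and accept with probability $(1+\hat R(I_0)Y_0)/2$. The acceptance probability is at least $1/2+\gamma/4$ for planted labels, and is $1/2$ for uniform labels. This contradicts the hypothesis with $\beta/2$ in place of $\beta$.

*(b)* The best cut need not be balanced, so we balance it by von Neumann's method for making a fair coin [17]. Let $\delta=\kappa'/(8k)$. For large $k$ we have $\delta\le1$, and some set $A$ satisfies (3.3). Thus $h\le p(1-p)/(4k)$. Call a point *in* if it lies in $A$, *out* if it lies outside $A^\delta$, and *ambiguous* otherwise.

Use $k$ blocks, each consisting of $m$ ordered pairs of modes. In each block, find the first pair that is neither (in, in) nor (out, out). Give the block sign $+1$ if this pair is (in, out), and sign $-1$ if it is (out, in). In all other cases the sign is undefined.

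The probability that this first pair contains an ambiguous point is at most
$$\frac{2h}{2p(1-p-h)}\le\frac1{3k}.$$
Choose $m$ so large that the probability of finding no pair is at most $1/(6k)$. Then all $k$ signs are defined with probability at least $1/2$.

Let $H_+$ and $H_-$ be the sets where all signs are defined and their product is $+1$ and $-1$, respectively. Take a point from each. In some block their signs differ. At the earlier of their two stopping pairs in that block, some coordinate is in for one point and out for the other. Hence $H_+$ and $H_-$ are at distance at least $\delta$, and
$$f(x)=L\Big(\frac\delta2-d(x,H_+)\Big)_+-L\Big(\frac\delta2-d(x,H_-)\Big)_+$$
is $L$-Lipschitz. It satisfies $|f|\le1/2$ and $\|f\|^2\ge L^2\delta^2/8$, which is the stated value.

Swapping the two modes of every pair in one block is a measure-preserving isometry that exchanges $H_+$ and $H_-$. So $f$ integrates to zero over each block. Therefore $f_S=0$ unless $S$ meets all $k$ blocks.

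*(c)* Use the same construction with a nontrivial open and closed set $A$, and $\delta=\min(1,d(A,A^c))$. Now $h=0$, and $\delta$ does not depend on $k$. $\square$

## 3.4 The Minimax Error

**Theorem 4.** *Consider the cube model with $L=1$. Let $n$ be sufficiently large and $2\le N/n\le e^{\sqrt{\log n}}$.*

*(a) For every $q$ and every $t\le e^n$, some estimator, not necessarily efficient, has $\mathrm{MSE}\le C/\log^2(N/n)$ for all $f$.*

*(b) Suppose that $t=2$ and $q\ge8N/n$, or that $q=1$ and $t\ge16N/n$. There is an $f$ for which every estimator has $\mathrm{MSE}\ge c/\log^2(N/n)$, even without noise.*

### 3.4.1 Proof of Theorem 4

*(a)* Let $k=\max(1,\lfloor\log(N/n)/20\rfloor)$ and $J=6^{4k}$. By adding unused coordinates, we may assume $qt\ge J$. Form a finite class $\mathcal C$ of tensors by making the following choices:

- a mode for each of $J$ scalar coordinates;
- for each such coordinate and each index of its mode, a dyadic interval of length $2^{-k}$;
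- a coefficient vector for the Haar products of cost at most $k$ in these coordinates (Section 4.2), taken from a $1/k$-net of the unit ball.

These products are constant on the chosen dyadic boxes, so the choices determine a tensor. We clip it to $[-1,1]$. Then
$$\log|\mathcal C|\le J\log t+nJk+e^{10k^2}\log(3k).$$
Choosing the coordinates from Lemma 3 and the intervals containing the true features shows that $\mathbb E\min_{G\in\mathcal C}\|G-R\|^2\le5/k^2$.

Let $\hat R$ be the least squares fit in $\mathcal C$, and condition on the features. The excess loss $W=(Y-G(I))^2-(Y-R(I))^2$ satisfies $|W|\le4$, $\mathbb EW=\|G-R\|^2$ and $\mathbb EW^2\le16\,\mathbb EW$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-z}$ its sample mean is within $\mathbb EW/2+C(\log|\mathcal C|+z)/N$ of $\mathbb EW$ for all $G\in\mathcal C$. Integrating over $z$ gives
$$\mathrm{MSE}\le\frac{15}{k^2}+\frac{C(1+\log|\mathcal C|)}N.$$
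Since $J\le C(N/n)^{0.4}$ and $e^{10k^2}\le Cn$, the second term is at most $Ck(N/n)^{-0.6}$. This proves (a).

*(b)* Let $k$ be the least integer with $2^k\ge4N/n$. For large $n$ we have $2^k\le n$. Shift all coordinates to $[-\frac12,\frac12]$. Use $k$ address coordinates $u_1,\dots,u_k$ and $2^k$ data coordinates $v_s$, indexed by $s\in\{\pm1\}^k$. If $t=2$, put the address in the first mode and the data in the second. If $q=1$, give each coordinate its own mode. Set
$$f(u,v)=F(u_1,\dots,u_k,v_{s(u)}),\qquad s(u)=(\operatorname{sign}u_1,\dots,\operatorname{sign}u_k).$$
This function is $1$-Lipschitz on each orthant of $u$ and vanishes where the address changes, so it is $1$-Lipschitz.

The target entry uses one data coordinate of one index. An observation uses that same variable only if it shares this index and has the same address. The first event has probability $1/n$. The second is independent of it, and has probability at most $1/n+2^{-k}$ if $t=2$, or $((1+1/n)/2)^k$ if $q=1$. Both are at most $2^{1-k}$.

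So, with probability at least $1/2$, no observation uses this variable. This event is independent of all magnitudes. On it, the sign of the target is uniform given the data and the magnitudes. By (3.1),
$$\mathrm{MSE}\ge\frac1{4(k+2)(k+3)}.\qquad\square$$

# Chapter 4. Useful Lemmas and their Proofs

## 4.1 Sums of First Differences

**Lemma 1.** *If $\kappa<\infty$ and $u:\mathcal X^m\to\mathbb R$ is $L'$-Lipschitz, then*
$$\sum_r\mathbb E|\Delta_ru|\le\kappa L',\qquad\sum_r\mathbb E(\Delta_ru)^2\le4\kappa L'\,\mathbb E|u|.$$

*Proof.* For a bounded Borel function $g$ on $\mathcal X$, let $g^\delta(x)=\sup\{g(y):d(x,y)<\delta\}$. Then $\{g^\delta>z\}=\{g>z\}^\delta$. Integrating (2.2) over level sets gives
$$\mathbb E|g(x)-g(x')|=\int2\mu(g>z)\,\mu(g\le z)\,dz\le\frac{\kappa_\delta}\delta\,\mathbb E(g^\delta-g).$$

Now let $g$ be continuous on $\mathcal X^m$. Put $g_0=g$, and obtain $g_r$ from $g_{r-1}$ by taking this supremum in coordinate $r$. These functions are lower semicontinuous, hence measurable. They converge uniformly to $g$ as $\delta\to0$. Apply the last inequality in each coordinate and telescope:

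$$\sum_r\mathbb E|\Delta_rg_{r-1}|\le\frac{\kappa_\delta}\delta\,\mathbb E(g_m-g).\tag{4.1}$$

The value $g_m(x)$ is the supremum of $g$ over a single ball of radius $\delta$ in the maximum metric. For $g=u$, this gives $g_m-g\le L'\delta$. For $g=u|u|$, it gives $g_m-g\le2L'\delta|u|+L'^2\delta^2$.

Let $\delta\to0$ in (4.1) along a sequence with $\kappa_\delta\to\kappa$. We obtain the first claim, and also
$$\sum_r\mathbb E\big|\Delta_r(u|u|)\big|\le2\kappa L'\,\mathbb E|u|.$$
The second claim follows because $(z-z')^2\le2\big|z|z|-z'|z'|\big|$ for all real $z,z'$. $\square$

## 4.2 Few Relevant Coordinates

Let $\psi_0=1,\psi_1,\psi_2,\dots$ be a finite or countable orthonormal system on a probability space. Assign costs $w(0)=0$ and $w(j)\ge1$ for $j\ne0$. Suppose that, for some $\rho\in(0,1)$,

$$\sum_{j\ne0}\rho^{2w(j)}\psi_j(x)^2\le\frac14\quad\text{for almost every }x.\tag{4.2}$$

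For a multi-index $\omega$, let $\psi_\omega(x)=\prod_r\psi_{\omega_r}(x_r)$, $w(\omega)=\sum_rw(\omega_r)$ and $\hat f(\omega)=\mathbb Ef\psi_\omega$. The support of $\omega$ is $\{r:\omega_r\ne0\}$.

**Lemma 2.** *Assume (4.2). Suppose $\sum_r\mathbb E|Q_rf|\le V$ and $|Q_rf|\le B$ for all $r$. For every integer $J\ge1$ there is a set $\mathcal J$ of at most $J$ coordinates such that, for all $k$,*
$$\sum_{w(\omega)\le k,\ \operatorname{supp}\omega\not\subseteq\mathcal J}\hat f(\omega)^2\le\rho^{-2k}B^{1/2}V^{3/2}J^{-1/2}.$$

*Proof.* On one coordinate, define $Tu=\sum_j\rho^{w(j)}\hat u(j)\psi_j$. Write $u=b+v$, where $b$ is constant, $\mathbb Ev=0$ and $\|v\|=\sigma$. Then $\mathbb ETv=0$, and $|Tv|\le\sigma/2$ by (4.2) and Cauchy–Schwarz. Hence
$$\mathbb E(Tu)^4\le b^4+\tfrac32b^2\sigma^2+\tfrac12|b|\sigma^3+\tfrac1{16}\sigma^4\le(b^2+\sigma^2)^2.$$
Thus $T$ is a contraction from $L^2$ to $L^4$. By Minkowski's integral inequality, so are its tensor powers, which we also call $T$. By duality they are contractions from $L^{4/3}$ to $L^2$.

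Let $\mathcal J$ hold the $J$ coordinates with the largest $\mathbb E|Q_rf|$, or all coordinates if there are fewer. Outside $\mathcal J$ we have $\mathbb E|Q_rf|\le V/J$. The sum in the lemma is at most
$$\rho^{-2k}\sum_{r\notin\mathcal J}\|TQ_rf\|^2\le\rho^{-2k}\sum_{r\notin\mathcal J}\big(\mathbb E|Q_rf|^{4/3}\big)^{3/2}\le\rho^{-2k}B^{1/2}\sum_{r\notin\mathcal J}\big(\mathbb E|Q_rf|\big)^{3/2}.$$
The last sum is at most $V\sqrt{V/J}$. $\square$

On $[0,1]$ we use the Haar basis. For each $l\ge1$ it has $2^{l-1}$ functions of level $l$, supported on disjoint dyadic intervals of length $2^{1-l}$. We give them cost $l$. Condition (4.2) holds with $\rho=1/3$, since $\sum_{l\ge1}9^{-l}2^{l-1}=1/7$.

**Lemma 3.** *Let $f:[0,1]^m\to\mathbb R$ be $L$-Lipschitz, and let $k\ge1$ be an integer. There is a set $\mathcal J$ of at most $6^{4k}$ coordinates such that the projection $g$ of $f$ onto*
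$$\operatorname{span}\{\psi_\omega:\ w(\omega)\le k,\ \operatorname{supp}\omega\subseteq\mathcal J\}$$
*satisfies $\|f-g\|^2\le4L^2/k^2$. For any set of at most $6^{4k}$ coordinates, this span has dimension at most $e^{10k^2}$.*

*Proof.* For $l\ge0$, let $Q_{r,l}$ subtract the average over the dyadic interval of length $2^{-l}$ containing $x_r$. It projects onto the Haar products whose $r$-th factor has level greater than $l$. Hence

$$\sum_\omega w(\omega)^2\hat f(\omega)^2=\sum_{r,s}\sum_{l,l'\ge0}\|Q_{r,l}Q_{s,l'}f\|^2.\tag{4.3}$$

Let $\Delta_{r,l}$ be the difference caused by resampling $x_r$ within that interval. Apply Lemma 1 in each dyadic subcube and average. Both of its inequalities then hold for $\Delta_{r,l}$, with $2^{-l-1}$ in place of $\kappa$. As in the proof of Theorem 1,
$$\sum_{r\ne s}\|Q_{r,l}Q_{s,l'}f\|^2=\frac14\sum_{r\ne s}\mathbb E(\Delta_{s,l'}\Delta_{r,l}f)^2\le2\cdot2^{-l-1}\cdot2^{-l'-1}L^2.$$
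So the terms of (4.3) with $r\ne s$ sum to at most $2L^2$.

For the terms with $r=s$, use $Q_{r,l}Q_{r,l'}=Q_{r,\max(l,l')}$. Since $|\Delta_{r,l}f|\le L2^{-l}$,
$$\sum_r\|Q_{r,l}f\|^2=\frac12\sum_r\mathbb E(\Delta_{r,l}f)^2\le4^{-l-1}L^2.$$
These terms contribute at most $\sum_{l\ge0}(2l+1)4^{-l-1}L^2=5L^2/9$. Thus (4.3) is at most $3L^2$, and the products of cost above $k$ have total weight at most $3L^2/k^2$.

Now apply Lemma 2 with $B=L$, $V=L/2$ and $J=6^{4k}$. The additional loss is at most $9^k36^{-k}L^2\le L^2/k^2$.

To bound the dimension, put $z=1/(4J)$. Summing over the multi-indices supported in a set of at most $J$ coordinates,
$$\sum_\omega z^{w(\omega)}\le\Big(1+\frac z{1-2z}\Big)^J\le2.$$
At most $2(4J)^k\le e^{10k^2}$ of them therefore have cost at most $k$. $\square$

## 4.3 Concentration of Estimates

**Lemma 4.** *If $\Lambda\ge(24a)^2$, then (3.4) holds for every $g\in\mathcal G(a,K)$.*

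*Proof.* Condition on the features. For a tensor $G$, take its ANOVA decomposition under the uniform measure on $[n]^t$. For $|S|\le2a$, let $[G]_S$ be the component indexed by $S$, arranged as a matrix by the split $(S',S'')$ and multiplied by $n^{-|S|/2}$. Its Frobenius norm equals the $L^2$ norm of the component. We have $\mathbb EZ_S=[R]_S$.

We use the matrix Bernstein inequality [20, Theorem 1.6]. For independent centered $d_1\times d_2$ matrices $X_\ell$ with operator norm at most $b$, it states that
$$\mathbb P\Big(\Big\|\sum_\ell X_\ell\Big\|_{\rm op}\ge z\Big)\le(d_1+d_2)\exp\Big(-\frac{z^2/2}{v+bz/3}\Big),$$
where $v$ bounds the operator norms of $\sum\mathbb EX_\ell X_\ell^\top$ and $\sum\mathbb EX_\ell^\top X_\ell$.

Each summand of $NZ_S$ has norm at most $n^a$. Its two second-moment matrices have norms at most $n^{|S''|}$ and $n^{|S'|}$. After centering, we may take $b=2n^a$ and $v=Nn^a$. There are at most $(nt)^{2a}$ sets $S$, and $\tau\le1$. Therefore

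$$\|Z_S-[R]_S\|_{\rm op}\le\tau\quad\text{for all }|S|\le2a,\tag{4.4}$$

except with probability at most $2(nt)^{3a-\sqrt\Lambda/4}\le2\cdot2^{-\sqrt\Lambda/8}$. On the exceptional event, the squared error is at most $4$.

Assume (4.4). The next step is the basic inequality of [14]. The matrix $\hat Z_S$ minimizes $\|Z_S-A\|_F^2+2\tau\|A\|_*$, where $\|\cdot\|_*$ is the nuclear norm. For every $A$, it follows that
$$\begin{aligned}\|\hat Z_S-[R]_S\|_F^2&\le\|A-[R]_S\|_F^2+2\langle Z_S-[R]_S,\hat Z_S-A\rangle+2\tau\big(\|A\|_*-\|\hat Z_S\|_*\big)\\&\le\|A-[R]_S\|_F^2+4\tau\|A\|_*.\end{aligned}$$

Thresholding does not enlarge the row or column space. So $\hat Z_S$ is still centered in every mode of $S$, and the estimates for different $S$ are orthogonal.

Let $G$ be the tensor obtained by evaluating $g$ at the features. It has no components of order above $2a$. Take $A=[G]_S$ and sum over $S$. Clipping only decreases the error, so
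$$\|\hat R-R\|^2\le\|G-R\|^2+4\tau\sum_S\|[G]_S\|_*.$$

Now average over the features. We have $\mathbb E\|G-R\|^2=\|f-g\|^2$. Each product in $g$ gives a tensor of expected norm at most $1$. That tensor has at most $2^{2a}$ orthogonal components, each of matrix rank at most one. By Cauchy–Schwarz, $\mathbb E\sum_S\|[G]_S\|_*\le2^aK$. This proves (3.4). $\square$

## 4.4 Low-Degree Estimators

**Lemma 5.** *Fix $t$ and $f$ with $|f|\le1/2$ and $f_S=0$ for $|S|<k$. With ratings, $N$ and $D$ as in Theorem 3, every estimator of degree $D$ has $\mathrm{MSE}\ge\|f\|^2-o(1)$.*

*Proof.* We use the following case of [18, Theorem 2.7]. Let $z\in\mathbb R$ and $X\in[\frac14,\frac34]^N$ be jointly distributed. Suppose that, given them, one observes independent bits with means $X_\ell$. Then every polynomial $P$ of degree at most $D$ in the bits satisfies
$$\mathbb E(P-z)^2\ge\mathbb Ez^2-\sum_{U\subseteq[N],\,|U|\le D}16^{|U|}\operatorname{cum}\big(z,(X_\ell)_{\ell\in U}\big)^2,$$
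where $\operatorname{cum}$ denotes the joint cumulant.

Condition on the positions, and take $z=R(I_0)$ and $X_\ell=(1+R(I_\ell))/2$. The term $U=\emptyset$ vanishes because $\mathbb Ef=0$. For $|U|=j\ge1$, the cumulant is $2^{-j}$ times the joint cumulant of the $R(I_\ell)$ with $\ell\in U\cup\{0\}$. By the partition formula, the latter is at most $(j+1)^{j+1}$ in absolute value.

Suppose one of these $j+1$ positions shares fewer than $k$ of its indices with the others. Integrating out the features of its unshared indices makes every moment containing that entry vanish. The cumulant is then zero.

Otherwise, at least $k(j+1)/2$ of the $t(j+1)$ index slots repeat the index of an earlier position in the same mode. This has probability at most $2^{t(j+1)}(j/n)^{k(j+1)/2}$. Averaged over the positions, the subtracted sum is therefore at most
$$\sum_{j=1}^D\Big[2^{t+2}\,N\,(D+1)^2\,(D/n)^{k/2}\Big]^{j+1}.$$
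The quantity in brackets is $O(n^{-\beta/2})$, so the sum tends to zero. $\square$

# Chapter 5. Conclusion and Future Work

Under the Lipschitz assumption of blind regression, a prescribed accuracy can be reached with a sample exponent independent of the order whenever the latent space is connected. When the isoperimetric constant is finite, it bounds this exponent. On uniform cubes, the exponent is independent of the dimension, and the noisy XOR hypothesis determines it up to an additive constant. Three questions remain.

**Efficient estimation of matrices:** For $t=2$ and unrestricted $q$, our efficient estimator has error $O(1/\log\Lambda)$, while Theorem 4 gives a minimax error of order $1/\log^2(N/n)$. Reducing the dimension in Lemma 3 to $e^{O(k)}$ would give the squared logarithm efficiently.

**General latent spaces:** Theorem 3(b) matches the algorithm only up to a constant factor. Parts (b) and (c) concern low-degree estimators only. We do not know the best constant when the optimal cuts are unbalanced.

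**Other noise models:** The computational lower bounds use binary ratings. If the noise is absent, or is additive, bounded and identically distributed, some signs in the hard instance may be revealed exactly. The optimal exponent in those submodels could be smaller.
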